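# Learning with SGD, Random Features and Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch SGD with random features reaches the optimal error $1/\sqrt n$ in one pass when the batch size is at most $\sqrt n$, while larger batches appear to cost extra passes. The known bounds concern small step-sizes, and on noiseless quadratic problems long steps accelerate as much as momentum does. We ask what the same iteration achieves with the best possible step-size sequence. With $n$ points, $M$ features, batch size $b$ and $T$ iterations, we prove that its worst case excess risk is, up to absolute constants,
$$\frac1M+\frac1{\sqrt n}+\frac1{\sqrt{bT}}+\frac1{(bT^2)^{1/3}}+\frac1{T^2}.$$
The lower bound holds for every averaging of the iterates, and the last iterate of an explicit schedule attains it. Hence no schedule moves the threshold $\sqrt n$, but beyond it the number of passes grows only as the square root of the batch size. We obtain the same law under source and capacity conditions.

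## 1 Introduction

Gradients in a mini-batch can be computed in parallel, so it matters how large a batch can be before computation is wasted. Carratino, Rudi and Rosasco [1] studied this question for least squares with random features [2]. They proved that about $\sqrt n$ features and one pass give the optimal error $1/\sqrt n$ for batch sizes up to $\sqrt n$. For a larger batch size $b$ their bound requires $b/\sqrt n$ passes. They observed that such batches seem to permit no larger step-size, and in their experiments one pass was no longer enough.

Their iteration is defined for an arbitrary sequence of step-sizes, and this leaves room for doubt. The objective is quadratic, and with exact gradients Chebyshev step-sizes reduce the error at rate $1/T^2$ in place of $1/T$ [5]. Momentum gives the same rate and tolerates batches of size $n^{3/4}$ [18, 19]. Is the threshold $\sqrt n$ a property of the iteration, or only of the step-sizes that were tried?

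We answer by computing the risk of the best schedule for all values of $n,M,b,T$. The answer contains the term $(bT^2)^{-1/3}$, which appears neither for small steps nor for momentum. It shows that the threshold belongs to the iteration, but that the price of exceeding it is $\sqrt{b/\sqrt n}$ passes and no more.

Section 2 describes the setting and earlier work. Section 3 states the results, and the Appendix proves them.

**Notation.** We write $[T]=\{1,\dots,T\}$, use $\vee,\wedge$ for maximum and minimum, and set $A_\lambda=A+\lambda I$ for an operator $A$. The symbol $\preceq$ is the operator order, while $\le$ between vectors or matrices is entrywise. Unless stated otherwise, the constants $c,c_1,c_2,\dots$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on the exponents $r,\alpha$ of Assumption 3.

## 2 Learning with Stochastic Gradients and Arbitrary Step-Sizes

We observe $n$ independent pairs $(x_i,y_i)$ from a distribution $\rho$ on $X\times\mathbb R$, and the risk of a function is $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Given $\psi:X\times\Omega\to\mathbb R$ and independent draws $\omega_1,\dots,\omega_M$ from a distribution $\pi$, let
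$$\phi_M(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big).$$
The iteration of [1] is
$$\widehat w_1=0,\qquad \widehat w_{t+1}=\widehat w_t-\frac{\gamma_t}{b}\sum_{i\in\mathcal B_t}\big(\langle\widehat w_t,\phi_M(x_i)\rangle-y_i\big)\phi_M(x_i),\qquad t\in[T],\tag{1}$$
where each $\mathcal B_t$ consists of $b$ indices drawn uniformly from $[n]$ with replacement.

A *schedule* is any $\gamma\in[0,\infty)^T$ fixed before seeing the data. We also allow any fixed weights $a_1,\dots,a_{T+1}\ge0$ with sum one, and return
$$\bar f=\langle\bar w,\phi_M(\cdot)\rangle,\qquad \bar w=\sum_ta_t\widehat w_t .$$
This covers the last iterate as well as uniform, tail and exponential averages.

### 2.1 From short steps to long steps

In a direction of curvature $s\in[0,1]$, exact gradient steps multiply the error by $\prod_t(1-\gamma_ts)$. A step larger than $2$ can increase the error. The product can nevertheless stay bounded on $[0,1]$ while $\sum_t\gamma_t$ is of order $T^2$, if long steps are balanced by many short ones.

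In (1) a long step has two further effects. It magnifies the sampling error of its own batch. It also moves the iterate far away, which makes the following gradients noisier. The first effect gives our lower bound, and the second is the main obstacle to the upper bound.

### 2.2 Computational complexity

If a feature costs $O(1)$ to evaluate, (1) takes $O(MbT)$ operations in $T$ sequential rounds and makes $bT/n$ passes over the data. Our schedule depends only on $n,M,b,T,r,\alpha$ and is computed beforehand, so the cost of an iteration is unchanged.

### 2.3 Related approaches

Optimal rates for multi-pass SGD were proved for kernels in [8] and for random features in [1], building on [3, 4]. Tail averaging reduces the number of passes under a capacity condition [9], and batch size thresholds in finite dimension are studied in [10]. These results use steps that are individually stable. Schedules for least squares with a given spectrum are optimized or compared in [11, 12].

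Chebyshev steps go back at least to Young [5], and their stable ordering to Lebedev and Finogenov [6]. Agarwal, Goel and Zhang [7] bound the effect of bounded perturbations on that ordering. Silver steps [13] accelerate beyond quadratics, and a stochastic version is studied in [14]. Optimal schedules for smooth convex functions with gradients of bounded variance are the subject of [15, 16].

The closest work we know is [17]. It bounds from below the number of samples that long steps require, and allocates batches of varying size to a given schedule. In (1) the batch size is fixed, the data are reused, and the noise grows with the iterate. To our knowledge, the optimal risk over schedules was not known in this setting.

## 3 Main Results

We begin with the basic assumptions of [1] and then add source and capacity conditions.

### 3.1 Worst case results

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $\int\psi(x,\omega)\psi(x',\omega)d\pi(\omega)$.

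**Assumption 1.** The function $\psi$ is measurable, $|\psi|\le1$, and $\mathbb E[y^2\mid x]\le1$ almost surely.

**Assumption 2.** The risk has a minimizer $f_{\mathcal H}$ over $\mathcal H$, with $\|f_{\mathcal H}\|_{\mathcal H}\le1$.

Other constants, here and in Assumption 3, are reduced to one by rescaling $\psi$ and $y$. Define
$$R(\gamma,a)=\sup\ \mathbb E\big[\mathcal E(\bar f)-\mathcal E(f_{\mathcal H})\big],\qquad \mathcal R=\inf_{\gamma,a}R(\gamma,a).$$
The supremum is over all problems $(\rho,\psi,\pi)$ satisfying the assumptions in force. The expectation is over data, features and batches.

**Theorem 1.** *Under Assumptions 1 and 2, for all $n,M,b,T\ge1$,*
$$\mathcal R\asymp\frac1M+\frac1{\sqrt n}+\frac1{\sqrt{bT}}+\frac1{(bT^2)^{1/3}}+\frac1{T^2}.$$
*The upper bound is attained by a last iterate.*

**Corollary 1.** *Under the same assumptions, let $M\ge\sqrt n$ and $b\le n$.*

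1. *The number of passes necessary and sufficient for $\mathcal R=O(1/\sqrt n)$ is of order $1+\sqrt{b/\sqrt n}$.*
2. *With one pass, that is $T=\lceil n/b\rceil$, we have $\mathcal R\asymp n^{-1/2}+b^{1/3}n^{-2/3}+b^2n^{-2}$.*

So one pass is optimal exactly when $b\lesssim\sqrt n$, even with the best schedule and averaging. This proves, in the worst case sense, what the experiments of [1] suggested.

Above the threshold the improvement over [1] is polynomial. For $b=n^{3/4}$ the number of passes drops from $n^{1/4}$ to $n^{1/8}$, and for $b=n$ from $n^{1/2}$ to $n^{1/4}$. Long steps are needed for this gain. If all $\gamma_t\le2$, inequality (7) below at $s=1/(4T)$ gives $R(\gamma,a)\ge1/(16T)$.

Accelerated stochastic approximation, run on fresh samples over a ball, has optimization error $O(T^{-2}+(bT)^{-1/2})$ [18]. The term $(bT^2)^{-1/3}$ exceeds both of these when $T\ll b\ll T^4$. In that range step-sizes cannot replace momentum, although the objective is quadratic.

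### 3.2 Refined analysis and fast rates

Let $L$ be the integral operator of the kernel on $L^2(X,\rho_X)$, whose norm is $\|\cdot\|_\rho$. Let $\mathcal N(\lambda)=\operatorname{Tr}(LL_\lambda^{-1})$.

**Assumption 3.** For given $\alpha\in(0,1]$ and $r\in[1/2,1]$, we have $\mathcal N(\lambda)\le\lambda^{-\alpha}$ for all $\lambda>0$, and $f_{\mathcal H}=L^rg$ with $\|g\|_\rho\le1$.

For $\alpha=1$ and $r=1/2$ this follows from Assumptions 1 and 2. Put
$$\lambda_*=n^{-\frac1{2r+\alpha}}\vee(bT)^{-\frac1{2r+\alpha}}\vee(bT^2)^{-\frac1{2r+\alpha+1}}\vee T^{-2}.$$

**Theorem 2.** *Under Assumptions 1–3, if $M\ge\lambda_*^{-1-\alpha(2r-1)}$, then $\mathcal R\asymp\lambda_*^{2r}$.*

**Corollary 2.** *Under Assumptions 1–3, let $M\ge n^{\frac{1+\alpha(2r-1)}{2r+\alpha}}$ and $b\le n$. The number of passes necessary and sufficient for $\mathcal R=O(n^{-\frac{2r}{2r+\alpha}})$ is of order*
$$1+\sqrt{b/b_*},\qquad b_*=n^{1-\frac1{2r+\alpha}}.$$

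The number of features is that of [1, 3], without the logarithm. Every parameter choice in [1, Corollary 2] takes at least $n^{(1-\alpha)/(2r+\alpha)}$ passes. For exact kernels, tail averaging gives one pass at $b=b_*$ and $n/b_*$ passes at $b=n$ [9]. Corollary 2 shows that this $b_*$ cannot be increased, and replaces linear growth beyond it by square root growth.

All of these statements follow from the next one.

**Theorem 3.** *Under Assumptions 1–3, let $n,M,b,T\ge1$.*

1. *For every schedule and all weights, $R(\gamma,a)\gtrsim\lambda_*^{2r}+M^{-2r/\alpha}$.*
2. *For an explicit schedule, the last iterate satisfies $R(\gamma,a)\lesssim\lambda_*^{2r}+M^{-2r/(1+\alpha(2r-1))}$.*

### 3.3 Sketch of the Proof

Informally, error $\lambda^{2r}$ requires steps with sum about $1/\lambda$. A polynomial that is bounded on $[0,1]$ and equals one at the origin has few roots near the origin. As a result, most of this sum comes from at most about $k=T\wedge\lambda T^2$ steps. Directions of curvature near $\lambda$ are then learned from only $bk$ sampled points. There can be $\lambda^{-\alpha}$ such directions, which forces $\lambda^{-\alpha}/(bk)\lesssim\lambda^{2r}$. Lemmas 1 and 2 make this rigorous for all weights.

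For the upper bound we follow [8] and compare (1) with batch gradient descent. We bound the second moments of the difference by a product of nonnegative matrices (Lemma 3), similar to the recursions in [21].

The main step is Lemma 4. It inserts short damping blocks into the recursion of [6]. They change the length by a constant factor and keep the noise under control through the long steps. The schedule repeats the resulting cycle $k$ times, after a warm-up and before a decay in shrinking stages, an idea taken from [20] (Lemma 6). The statistical estimates in Lemma 7 follow [3].

## 4 Conclusions

We found the risk of mini-batch SGD with random features under the best step-sizes. Long steps leave the largest efficient batch size unchanged, and reduce the cost of exceeding it to a square root.

The results concern nonnegative steps chosen in advance and a fixed batch size. The dependence on $M$ is sharp in Theorem 1, while the two bounds of Theorem 3 differ in $M$ for other exponents. We have not optimized the constants or tested the schedule numerically.

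## A Appendix

### A.1 Preliminary definitions

Let $S_Mw=\langle w,\phi_M(\cdot)\rangle\in L^2(X,\rho_X)$, and set
$$C_M=S_M^*S_M,\quad L_M=S_MS_M^*,\quad \widehat C=\frac1n\sum_i\phi_M(x_i)\phi_M(x_i)^\top,\quad \widehat h=\frac1n\sum_iy_i\phi_M(x_i).$$
The eigenvalues $s_1,\dots,s_M$ of $\widehat C$ have sum at most one. We write $\mathbb E'$ for expectation conditional on the inputs and the features.

With $\psi_\omega=\psi(\cdot,\omega)$ we have $L=\int\psi_\omega\otimes\psi_\omega\,d\pi$. The function $\mathbb E[y\mid x]-f_{\mathcal H}(x)$ is orthogonal to $\mathcal H$ in $L^2$. It therefore lies in $\ker L$ and is orthogonal to almost every $\psi_\omega$. So, almost surely,
$$\mathcal E(S_Mw)-\mathcal E(f_{\mathcal H})=\|S_Mw-f_{\mathcal H}\|_\rho^2,\qquad \mathbb E[\widehat h\mid\omega_1,\dots,\omega_M]=S_M^*f_{\mathcal H}.\tag{2}$$

We use the following result from [22], restated in [1, Lemma 3]. Let $\zeta_1,\dots,\zeta_{\bar n}$ be i.i.d. vectors of norm at most one in a separable Hilbert space. Let $\Sigma=\mathbb E\,\zeta_1\otimes\zeta_1$ and let $\widehat\Sigma$ be its empirical version. Then for $\lambda>0$,
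$$\mathbb P\big(\Sigma_\lambda\preceq2\widehat\Sigma_\lambda\big)\ge1-\bar n\,e^{-\bar n\lambda/9}.\tag{3}$$

A *word* $W=(\gamma_1,\dots,\gamma_l)$ is a finite list of steps, and its polynomial is $p_W(s)=\prod_t(1-\gamma_ts)$. Put $s_0=0$ and identify a function of $s$ with the vector of its values at $s_0,\dots,s_M$. Define
$$A(\gamma_t)=\operatorname{diag}\big((1-\gamma_ts)^2\big)+\frac{2\gamma_t^2}b\,s\mathbf 1^\top,\qquad N_W=A(\gamma_l)\cdots A(\gamma_1)-\operatorname{diag}(p_W^2)\ge0.$$
If $WW'$ denotes $W$ followed by $W'$, then
$$N_{WW'}=\operatorname{diag}(p_{W'}^2)N_W+N_{W'}\operatorname{diag}(p_W^2)+N_{W'}N_W.\tag{4}$$
Finally, let $\varphi(x)=x\wedge x^{\alpha/2}$, which is concave and increasing, and let $D(h)=\sum_i\varphi(hs_i)$.

### A.2 Error decomposition

Write (1) as
$$\widehat w_{t+1}=(I-\gamma_t\widehat C)\widehat w_t+\gamma_t(\widehat h+\xi_t).$$
Given data and features, the $\xi_t$ are martingale differences. Define polynomials by
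$$P_{T+1}=a_{T+1},\qquad P_t(s)=a_t+(1-\gamma_ts)P_{t+1}(s),\qquad q_t=\gamma_tP_{t+1}.$$
Then $P_1(s)=\sum_ta_t\prod_{u<t}(1-\gamma_us)$ and
$$\bar w=\sum_{t\le T}q_t(\widehat C)(\widehat h+\xi_t),\qquad P_t-P_{t+1}=a_t-sq_t.\tag{5}$$

For the upper bound, let $\widehat v_t$ be the iteration with all $\xi_t=0$, and let $e_t=\widehat w_t-\widehat v_t$. We have $\widehat v_t=g_t(\widehat C)\widehat h$, where $p_t(s)=\prod_{u<t}(1-\gamma_us)$ and $g_t=(1-p_t)/s$. By (2), the expected excess risk of the last iterate equals
$$\mathbb E\|S_M\widehat v_{T+1}-f_{\mathcal H}\|_\rho^2+\mathbb E\|C_M^{1/2}e_{T+1}\|^2.\tag{6}$$

### A.3 Lemmas

The first two lemmas give the lower bound. In both, $\gamma$ and $a$ are arbitrary, $\ell=R(\gamma,a)^{1/(2r)}$ and $Q(s)=s^2\sum_tq_t(s)^2$.

**Lemma 1.** *We have $\ell T^2\ge e^{-8}$. Moreover, $Q(s)\gtrsim1/(T\wedge sT^2)$ whenever $64\ell\le s\le1$.*

*Proof.* For $s\in(0,1]$, the problem with a single input, $\psi\equiv\sqrt s$ and $y\equiv s^r$ satisfies Assumptions 1–3. It has no noise, and its excess risk is $s^{2r}P_1(s)^2$. Thus
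$$s^r|P_1(s)|\le\ell^r\qquad\text{on }[0,1].\tag{7}$$

*There are few long steps.* We use the classical Bernstein–Walsh argument. Let $\mathfrak g$ be the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. For $\sigma>0$ it satisfies $\mathfrak g(-\sigma)=2\operatorname{arsinh}\sqrt\sigma\le2\sqrt\sigma$. The function $r\log|z|+\log|P_1(z)|-(T+r)\mathfrak g(z)$ is subharmonic and bounded above off $[0,1]$. By (7) and the maximum principle,
$$1\le P_1(-\sigma)\le(\ell/\sigma)^re^{4T\sqrt\sigma}.$$
Taking $\sigma=T^{-2}$ gives the first claim.

Let $\bar a_t=\sum_{u\ge t}a_u$, and let $t_*$ be the largest index with $\bar a_{t_*}\ge1/8$. Then $P_1(-\sigma)\ge\frac18\prod_{t<t_*}(1+\gamma_t\sigma)$. For $\sigma\ge\ell$ we have $T\sqrt\sigma\ge e^{-4}$, so taking logarithms gives
$$\sum_{t<t_*}(1\wedge\gamma_t\sigma)\le\frac{4T\sqrt\sigma+\log8}{\log2}\le c_0T\sqrt\sigma,\qquad c_0=170.\tag{8}$$

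*The long steps carry the noise.* Fix $s\in[64\ell,1]$ and evaluate all polynomials at $s$. By (7), $|P_1|\le1/8$. By (5), $s\sum_tq_t=1-P_1\ge7/8$, so Cauchy–Schwarz gives $Q(s)\gtrsim1/T$.

It remains to show $Q(s)\gtrsim1/(sT^2)$. Since $sT^2\gtrsim1$, we may assume $s|q_t|\le1/8$ for all $t$. If $\gamma_ts\le1$, then $|P_t|\le a_t+|P_{t+1}|$. Otherwise $|P_t|\le a_t+s|q_t|$. Backward induction gives $|P_t|\le\bar a_t+1/8$ for all $t$.

The difference $P_{t_*}-\bar a_{t_*}$ vanishes if $t_*=T+1$. Otherwise it equals $P_{t_*+1}-\bar a_{t_*+1}-sq_{t_*}$, which is at most $1/2$ in absolute value. Summing (5), we obtain
$$s\sum_{t<t_*}q_t=1-P_1+(P_{t_*}-\bar a_{t_*})\ge3/8.$$

Apply (8) with $\sigma=(16c_0Ts)^2$, which is at least $\ell$ by the first claim. The steps $t<t_*$ with $\gamma_t\sigma\le1$ have sum at most $1/(16s)$. Since $|P_{t+1}|\le9/8$, they contribute at most $1/8$ to the last display. The other steps contribute at least $1/4$, and by (8) there are at most $16c_0^2sT^2$ of them. Cauchy–Schwarz finishes the proof. ∎

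**Lemma 2.** *We have $\ell\gtrsim\lambda_*\vee M^{-1/\alpha}$.*

*Proof.* For an integer $d\ge1$ and $0<\nu\le d^{-1/\alpha}$, let $x$ be uniform on $[d]$, let $\omega$ be uniform on $\{\pm1\}^d$, and set $\psi(x,\omega)=\sqrt{\nu d}\,\omega(x)$. Then $|\psi|\le1$, $L=\nu I$ and $\mathcal N(\lambda)\le d(\nu/\lambda)^\alpha\le\lambda^{-\alpha}$. Labels $y\in\{\pm1\}$ with conditional mean $f$ satisfy the assumptions whenever $|f|\le\nu^r$.

*The terms in $M$ and $n$.* These are standard. Take $\nu=d^{-1/\alpha}$ and $f(x)=\pm\nu^r/2$ with independent uniform signs.

For $d=2M$, the estimator lies in a space of dimension at most $M$ that is independent of the signs. Its mean squared error is therefore at least $\nu^{2r}/8$.

For $d=\lceil n^{\alpha/(2r+\alpha)}\rceil$, flipping one sign changes the law of the data by at most $n\nu^{2r}/d\le1$ in Kullback–Leibler divergence. By Pinsker's inequality, each sign is guessed wrongly with probability at least $(1-2^{-1/2})/2$. The error is again $\gtrsim\nu^{2r}$. Hence
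$$\ell\gtrsim M^{-1/\alpha}\vee n^{-1/(2r+\alpha)}.\tag{9}$$

*The terms in $b$.* Since $\lambda_*\le1$, we may assume that $\ell$ is below a small constant. Take $f=0$, $\nu=256\ell$ and $d=\lfloor c\,\ell^{-\alpha}\rfloor\ge1$. By (9) and $\alpha\le2r$, a small enough $c$ ensures $d\le\nu^{-\alpha}$, $32d\le M$ and $16d^2\le n$.

Let $n_x$ be the number of inputs equal to $x$. By Chebyshev's inequality and a union bound, all $n_x$ lie in $[\frac n{2d},\frac{3n}{2d}]$ with probability at least $3/4$. In that case $\frac12C_M\preceq\widehat C\preceq\frac32C_M$.

Next, $L_M/\nu$ is the matrix $\frac1M\sum_j\omega_j\omega_j^\top$, so $\mathbb E\|L_M/\nu-I\|_F^2\le d^2/M\le d/32$. With probability at least $3/4$ this squared norm is at most $d/8$. Then at least $d/2$ eigenvalues of $C_M$ lie in $[\nu/2,3\nu/2]$. On both events, at least $d/2$ of the $s_i$ lie in $[64\ell,576\ell]$.

Given the data and the past, condition a sampled gradient on its input being $x$. Its covariance is then $\phi_M(x)\phi_M(x)^\top$ times the empirical variance of the labels at $x$, whatever the iterate is. That variance has $\mathbb E'$-mean $1-1/n_x\ge1/2$. The law of total variance gives $\mathbb E'\xi_t\xi_t^\top\succeq\widehat C/(2b)$. By (5) and Lemma 1, on both events,
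$$\mathbb E'\|S_M\bar w\|_\rho^2\ge\frac1{3b}\sum_iQ(s_i)\gtrsim\frac{\ell^{-\alpha}}{b\,(T\wedge\ell T^2)}.$$
The events hold together with probability at least $1/2$, and the expected excess risk is at most $\ell^{2r}$. So $\ell^{2r+\alpha}\gtrsim1/(bT)$ and $\ell^{2r+\alpha+1}\gtrsim1/(bT^2)$. Lemma 1 supplies $\ell\gtrsim T^{-2}$. ∎

We turn to the upper bound. The next lemma reduces the second term of (6) to the matrices of Section A.1.

**Lemma 3.** *Let $\lambda>0$, suppose $\Gamma=\sum_t\gamma_t\lesssim1/\lambda$, and put $\widehat u=\widehat C_\lambda^{-1}\widehat h$. There is a vector $z\ge0$ with $\mathbf 1^\top z\lesssim1+\mathbb E'\|\widehat u\|^2$ such that*
$$\mathbb E'\|\widehat C_\lambda^{1/2}e_{T+1}\|^2\le(s+\lambda)^\top N_\gamma z.$$

*Proof.* For $s\le1/\Gamma$ we have $0\le g_t\le\Gamma$, and for larger $s$ we have $|g_t|\le(1+|p_t|)/s$. In both cases
$$(s+\lambda)|g_t(s)|\le(1+\lambda\Gamma)(1+|p_t(s)|).\tag{10}$$
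Use coordinates in an eigenbasis of $\widehat C$, and let $\varrho_i=2(1+\lambda\Gamma)^2\,\mathbb E'\widehat u_i^2$. By (10), $\mathbb E'\widehat v_{t,i}^2\le(1+p_t(s_i)^2)\varrho_i$. Define
$$z_{t,0}=1+\sum_i\varrho_i,\qquad z_{t,i}=\mathbb E'e_{t,i}^2+p_t(s_i)^2\varrho_i\quad(i\ge1).$$
Then $1+\mathbb E'\|\widehat w_t\|^2\le\mathbf 1^\top z_t$. From $(y-\langle w,\phi_M(x)\rangle)^2\le2y^2+2\|w\|^2$ we get
$$\mathbb E'\xi_t\xi_t^\top\preceq\tfrac2b\big(1+\mathbb E'\|\widehat w_t\|^2\big)\widehat C.$$
Since $e_{t+1}=(I-\gamma_t\widehat C)e_t+\gamma_t\xi_t$, it follows that $z_{t+1}\le A(\gamma_t)z_t$. Iterating gives $\mathbb E'e_{T+1,i}^2\le(N_\gamma z_1)_i$, so we take $z=z_1$. ∎

We now build a word of length $O(2^J)$ that acts like one stable step of size $4^J$. Put
$$U_J=(1\vee4^Js)^{1/2},\qquad V_J=(1\vee4^Js)^{(\alpha-3)/2},$$
and note that $4^JsU_JV_J=\varphi(4^Js)$.

**Lemma 4.** *For each $J\in\mathbb Z$ there is a word $G_J$ of positive steps, depending only on $J$ and $\alpha$, with the following properties.*

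- (a) *Its length is $\lesssim1\vee2^J$ and its sum is $\lesssim4^J$.*
- (b) *$0\le p_{G_J}(s)\le(1+4^Js)^{-1}$ on $[0,1]$.*
- (c) *$N_{G_J}\le c_1\exp\big(c_14^JD(4^J)/b\big)\,\dfrac{16^J}b\,(sV_J)U_J^\top$.*

*Proof.* For $J\le0$, take the single step $4^J$. Fix $J\ge1$ from now on.

*Construction.* Let $\Lambda_0(s)=s$ and $\Lambda_{j+1}=4\Lambda_j(1-\Lambda_j)$, so that $0\le\Lambda_j\le1\wedge4^js$ on $[0,1]$. For $\mu\in(0,1]$ let $\mu_\pm=(1\pm\sqrt{1-\mu})/2$. Then $\mu_++\mu_-=1$, $4\mu_+\mu_-=\mu$, and
$$(1-\Lambda_j/\mu_-)(1-\Lambda_j/\mu_+)=1-\Lambda_{j+1}/\mu.\tag{11}$$
Let $\delta=\alpha/3$ and $i(j)=0\vee\lfloor j-\delta(J-j)\rfloor$. For $0\le j<J$ and $0\le i\le J+1$ define
$$B_0(\mu)=(1/\mu),\qquad B_{j+1}(\mu)=B_j(\mu_-)\,B_j(\mu_+)\,F_{i(j)},\qquad F_i=B_{i-1}(1)\cdots B_0(1),$$
with $F_0$ empty. Set $G_J=F_{J+1}$. Without the damping words $F_{i(j)}$, the recursion for $B_j$ is that of [6].

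*Proof of (a).* Let $\epsilon_j=2^{-\delta(J-j)}$, so that $\sum_{l<i(j)}2^{l-j}\le\epsilon_j$. Let $K_j=\prod_{l<j}(1+\epsilon_l)$, which is at most a constant $K$ depending only on $\alpha$. By induction, $B_j(\mu)$ has length at most $K_j2^j$ and sum at most $K_j4^j/\mu$. For the sum we use $1/\mu_-+1/\mu_+=4/\mu$. This gives (a).

*Proof of (b).* Let $\pi_i=\prod_{l<i}(1-\Lambda_l)$. By (11) and induction, $p_{B_j(\mu)}$ equals $1-\Lambda_j/\mu$ times a function with values in $[0,1]$, and $0\le p_{F_i}\le\pi_i$. Since $\Lambda_i=4^is\,\pi_i$, we have $\pi_i\le1/(4^is)$. Moreover,
$$\pi_{J+1}=\pi_J(1-4^Js\,\pi_J)\le\frac{\pi_J}{1+4^Js\,\pi_J}\le\frac1{1+4^Js}.$$

*Weights for (c).* We may assume $\widehat C\ne0$. For $0\le j\le J$ define
$$\mathsf u_j=\prod_{l<j}(1+\Lambda_l^2),\qquad \mathsf v_j=\prod_{l<j}\Big(p_{F_{i(l)}}^2\vee\frac18\Big),\qquad E_j=\frac2b\,16^j(s\mathsf v_j)\mathsf u_j^\top.$$
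Then $E_{j+1}\ge2E_j$. We claim that
$$\mathsf u_j\le3(1\vee4^js)^{1/2},\qquad \mathsf v_j\le8^3(1\vee4^js)^{-3/2}(1\vee4^Js)^{\alpha/2}.\tag{12}$$
In $\mathsf u_j$, the factors with $4^ls\le1$ have product at most $e^{16/15}<3$. There are at most $\log_4(1\vee4^js)$ other factors, each at most $2$.

For $\mathsf v_j$, write $s=4^{-\sigma}$ and $l_0=\sigma+2+\delta\,(0\vee(J-\sigma))$. If $l\ge l_0$, then $i(l)\ge\sigma+1$, so $p_{F_{i(l)}}\le1/4$ and the factor of index $l$ equals $1/8$. Thus $\mathsf v_j\le1\wedge8^{-(j-l_0-1)}$, which gives (12). The case $s=0$ is immediate.

By (12),
$$\operatorname{Tr}E_j\le\tau_j:=6\cdot8^3\cdot4^jD(4^J)/b.$$
Since $E_j$ has rank one, $E_j^2\le\tau_jE_j$.

*Induction for (c).* We show that, for all $\mu\in(0,1]$ and $j\le J$,
$$\mu^2N_{B_j(\mu)}\le H_jE_j,\qquad H_j=K_je^{6K\tau_j}.\tag{13}$$
For $j=0$ the left side equals $E_0$. Suppose (13) holds up to $j$.

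First consider $F_i$ with $i\le j+1$. For $l\le j$ we have $N_{B_l(1)}\le\beta_lE_j$, where $\beta_l=2^{l-j}H_l$, and $p_{B_l(1)}^2\le1$. Expanding the matrix product gives
$$N_{F_i}\le\prod_{l<i}(I+\beta_lE_j)-I\le\eta E_j,\qquad \eta=\frac{\prod_{l<i}(1+\beta_l\tau_j)-1}{\tau_j}.\tag{14}$$
With $\Pi=\prod_{l<i}(1+8\beta_l\tau_j)$, we have
$$1+8\eta\tau_j\le\Pi,\qquad \eta\le\Pi\sum_{l<i}\beta_l,\qquad \log\Pi\le\sum_{l<i}\big(6K\tau_l+8K2^{l-j}\tau_j\big).\tag{15}$$

Now let $j<J$ and $W=B_j(\mu_-)B_j(\mu_+)$. Since $\mu_+\ge1/2$, we have $(\mu_+-\Lambda_j)^2\le\mu_+^2$. Also $(\mu_--\Lambda_j)^2\le\mu_-^2+\Lambda_j^2$. Multiply (4) by $\mu^2=16\mu_+^2\mu_-^2$ and use $\mu_+^2+\mu_-^2\le1$ to get
$$\mu^2N_W\le16H_j\big[\mu_+^2E_j+E_j\operatorname{diag}(\mu_-^2+\Lambda_j^2)+H_j\tau_jE_j\big]\le H'E',$$
where $H'=H_j(1+H_j\tau_j)$ and $E'=16E_j\operatorname{diag}(1+\Lambda_j^2)$.

Append $F=F_{i(j)}$. The definitions give
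$$\operatorname{diag}(p_F^2)E'\le E_{j+1},\qquad E_jE'\le\tau_jE'\le8\tau_jE_{j+1},\qquad \mu^2p_W^2\le(\mu-\Lambda_{j+1})^2\le1.$$
Since $\sum_{l<i(j)}\beta_l\le\epsilon_jH'$, it follows from (4), (14) and (15) that
$$\mu^2N_{B_{j+1}(\mu)}\le(H'+\eta+8\eta\tau_jH')E_{j+1}\le(1+\epsilon_j)H'\,\Pi\,E_{j+1}.$$
Here $H'\le K_je^{13K\tau_j}$, and $\Pi\le e^{10K\tau_j}$ because $i(j)\le j$. As $23\tau_j\le6\tau_{j+1}$, this proves (13) for $j+1$.

Finally, (14) and (15) with $j=J$ and $i=J+1$ give $N_{G_J}\le2Ke^{30K\tau_J}E_J$. Together with (12), this is (c). ∎

In the remaining lemmas $\lambda=4^{-l_*}$ for an integer $l_*\ge0$, and
$$n\ge\lambda^{-2r-\alpha},\qquad M\ge2\lambda^{-1-\alpha(2r-1)}.\tag{16}$$
We call a quantity *negligible* if it is $O(\lambda^q)$ for every $q$, with constants depending only on $q,r,\alpha$. By (3) and $2r+\alpha>1$, the event $\mathcal G=\{C_{M,\lambda}\preceq2\widehat C_\lambda\}$ fails with negligible probability.

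**Lemma 5.** *There is a function $Y$ of the inputs and features, with $\mathbb Ee^Y$ negligible, such that $Z=\lambda^\alpha(Y\vee0)$ satisfies*
$$D(h)\le c_2\big(h^\alpha+\lambda^{1-\alpha}hZ\big)\qquad\text{for all }0<h\le1/\lambda.\tag{17}$$
*Moreover, $\operatorname{Tr}(C_MC_{M,\lambda}^{-1})\le c_2\lambda^{-\alpha}$ except with negligible probability.*

*Proof.* In the setting of (3), let $\chi$ be concave with $\chi(0)=0$ and right derivative $\chi'$ in $[0,\bar n]$. Apply Jensen's inequality and the tangent line bound in an eigenbasis of $\Sigma$. This gives
$$\operatorname{Tr}\chi(\widehat\Sigma)\le\operatorname{Tr}\chi(\Sigma)-\operatorname{Tr}(\Sigma\chi'(\Sigma))+\sum_j\frac{\langle\zeta_j,\chi'(\Sigma)\zeta_j\rangle}{\bar n}.$$
The summands are independent and lie in $[0,1]$. Using $e^x\le1+2x$ on $[0,1]$ and $s\chi'(s)\le\chi(s)$, we obtain
$$\log\mathbb E\exp\operatorname{Tr}\chi(\widehat\Sigma)\le2\operatorname{Tr}\chi(\Sigma).\tag{18}$$

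Next, $\varphi(x)\le2\sum_{l\ge0}2^{(l+1)\alpha/2}\frac x{x+2^l}$, so Assumption 3 gives $4\operatorname{Tr}\varphi(hL)\le ch^\alpha$. Let $\chi(s)=\varphi(hs)/(\lambda h)$. Apply (18) to the inputs with $\chi$, and then to the features with $2\chi$. Both steps are allowed by (16). The result is
$$\log\mathbb E\exp\frac{D(h)}{\lambda h}\le\frac{ch^\alpha}{\lambda h}.$$

Let $Y$ be the maximum of $(D(h)-(c+1)h^\alpha)/(\lambda h)$ over $h=1,4,\dots,4^{l_*}$. Then $\mathbb Ee^Y\le(l_*+1)\exp(-\lambda^{-\alpha})$. For $h\ge1$, (17) follows by rounding $h$ up to a power of four. For $h\le1$ we have $D(h)\le h\le h^\alpha$.

The last claim follows from $\operatorname{Tr}(C_MC_{M,\lambda}^{-1})\le\operatorname{Tr}\varphi(L_M/\lambda)$, (18) and Markov's inequality. ∎

We can now define the schedule. Let $k\ge1$ be a power of four, let $4^J=1/(k\lambda)$, and let $k_l=\lceil k2^{-\alpha l}\rceil$. With exponents denoting repetition, set
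$$\gamma=G_0G_1\cdots G_{J-1}\;\;G_J^{k_0}\,G_{J-1}^{k_1}\cdots G_{J-l_*}^{k_{l_*}}.\tag{19}$$
We call each $G_j$ a *cycle* and $G_{J-l}^{k_l}$ *stage $l$*. The warm-up $G_0\cdots G_{J-1}$ is empty if $J\le0$.

**Lemma 6.** *There are constants $c_3,c_4\ge1$ with the following properties. The word (19) has length at most $c_3(k\vee\sqrt{k/\lambda})$, its sum is $\lesssim1/\lambda$, and $0\le p_\gamma(s)\le\lambda/(s+\lambda)$. If $bk\ge c_4\lambda^{-2r-\alpha}$, then for every $z\ge0$,*
$$(s+\lambda)^\top N_\gamma z\lesssim e^{cZ}\lambda^{2r}\,\mathbf 1^\top z.$$

*Proof.* Number the cycles $m=1,2,\dots$ and let $G_{j_m}$ be the $m$-th. Then
$$j_1\le0,\qquad j_{m+1}\le j_m+1,\qquad j_m\le J,\qquad \sum_m4^{j_m}\le2/\lambda.$$
The bounds on length and sum follow from Lemma 4(a), since $l_*+1\le\lambda^{-1/2}\le k2^J=\sqrt{k/\lambda}$. Lemma 4(b) gives $0\le p_\gamma\le(1+4^Js)^{-k}\le(1+s/\lambda)^{-1}$.

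*Stability.* Normalize $\mathbf 1^\top z=1$. Let $z^m$ be the image of $z$ under the matrices $A(\gamma_t)$ of the first $m-1$ cycles, and let $\Phi_m=U_{j_m}^\top z^m$. We show that $\Phi_m\lesssim e^{cZ}$.

Let $p_{m',m}$ be the polynomial of the cycles strictly between $m'$ and $m$. Then
$$z^m=\operatorname{diag}(p_{0,m}^2)z+\sum_{m'<m}\operatorname{diag}(p_{m',m}^2)N_{G_{j_{m'}}}z^{m'}.\tag{20}$$
We have $U_{j+1}\le(1+4^js)U_j$, so Lemma 4(b) gives $p_{G_j}U_{j+1}\le U_j$. Hence $p_{0,m}U_{j_m}\le1$ and $p_{m',m}U_{j_m}\le2U_{j_{m'}}$. Put $\theta_m=4^{j_m}D(4^J)/b$. By Lemma 4(c),
$$\Phi_m\le1+\sum_{m'<m}\kappa_{m'm}\Phi_{m'},\qquad \kappa_{m'm}=2c_1e^{c_1\theta_{m'}}\frac{4^{j_{m'}}}b\sum_i\varphi(4^{j_{m'}}s_i)\,p_{m',m}(s_i).$$
The assumption on $bk$ gives $4^J/b\le\lambda^\alpha/c_4$. If $c_4\ge2c_2$, then (17) yields
$$\theta_m\le\tfrac12\,4^{j_m-J}(1+Z/k).$$

Suppose first that $Z>k$. Then $\sum_m\theta_m\le2Z$ and $\kappa_{m'm}\le e^{3c_1\theta_{m'}}-1$. The discrete Gronwall inequality gives $\Phi_m\le e^{6c_1Z}$.

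Suppose next that $Z\le k$, so that $\theta_m\le1$. Let $h=1/(\lambda(1\vee Z))\ge4^J$. By (17), $D(h)\le2c_2\lambda^{-\alpha}$. With $t_m=\sum_{m'<m}4^{j_{m'}}$,
$$\sum_{m'<m}\frac{4^{j_{m'}}s}{1+4^{j_{m'}}s}\,p_{m',m}(s)\,e^{-(t_m-t_{m'})/h}\le1\wedge hs.$$
The bound $1$ follows by telescoping, using Lemma 4(b). The bound $hs$ follows by comparison with $s\int_0^\infty e^{-t/h}dt$. For $x\le hs$ we have $\varphi(x)\le\frac{2x}{1+x}(1\vee hs)^{\alpha/2}$. Therefore
$$\sum_{m'<m}\kappa_{m'm}e^{-(t_m-t_{m'})/h}\le4c_1e^{c_1}\frac{4^J}bD(h)\le\frac{8c_1c_2e^{c_1}}{c_4}\le\frac12$$
for $c_4$ large enough. By induction, $\Phi_m\le2e^{t_m/h}\le2e^{2+2Z}$. This proves $\Phi_m\lesssim e^{cZ}$ in both cases.

*Final noise.* Let $p_{>m}$ be the polynomial of all cycles after the $m$-th. We apply (20) at the end of the word. Lemma 4(c), $V_j\le1$ and $\theta_m\le1+Z$ give
$$N_\gamma z\lesssim\frac{e^{cZ}}b\sum_m16^{j_m}s\,p_{>m}^2.$$
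Let $h_l=k_l4^{J-l}\le4^{-l}/\lambda$. The terms $16^{j_m}$ of stage $l$ sum to $h_l^2/k_l$. In that stage $p_{>m}\le8/(1+h_ls)$. For $l<l_*$ this comes from stage $l+1$, because $k_{l+1}\ge k_l/2$. For $l=l_*$ it holds because $h_l\le1$. The warm-up obeys the same bounds as stage $0$.

Since $h_l(s+\lambda)\le1+h_ls$ and $x/(1+x)\le\varphi(x)$, we conclude from (17) that
$$(s+\lambda)^\top N_\gamma z\lesssim\frac{e^{cZ}}b\sum_l\frac{D(h_l)}{k_l}\lesssim\frac{e^{cZ}(1+Z)}b\sum_l\frac{h_l^\alpha}{k_l}\le e^{cZ}(1+Z)\frac{\lambda^{-\alpha}}{bk}\sum_l2^{-\alpha l}.$$
This is the claim, after increasing $c$. ∎

The last lemma concerns ridge regression with random features. Let
$$\widetilde u=C_{M,\lambda}^{-1}S_M^*f_{\mathcal H},\qquad \mathcal A=\|S_M\widetilde u-f_{\mathcal H}\|_\rho=\lambda\|L_{M,\lambda}^{-1}f_{\mathcal H}\|_\rho,\qquad \Delta=\widehat h-\widehat C_\lambda\widetilde u.$$

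**Lemma 7.** *We have $\mathbb E\|\widetilde u\|^2\le2$, $\mathbb E\mathcal A^2\lesssim\lambda^{2r}$ and $\mathbb E\|C_{M,\lambda}^{-1/2}\Delta\|^2\lesssim\lambda^{2r}$.*

*Proof.* The vector $\widetilde u$ minimizes $\|S_Mu-f_{\mathcal H}\|_\rho^2+\lambda\|u\|^2$. Comparison with $u=0$ gives $\mathcal A^2+\lambda\|\widetilde u\|^2\le1$. By Assumption 2, $f_{\mathcal H}=\int\vartheta(\omega)\psi_\omega\,d\pi$ with $\|\vartheta\|_{L^2(\pi)}\le1$. Comparison with $u_j=\vartheta(\omega_j)/\sqrt M$ gives
$$\mathbb E\big[\mathcal A^2+\lambda\|\widetilde u\|^2\big]\le1/M+\lambda\le2\lambda.$$
This proves the first claim, and the second when $r=1/2$.

Let $r>1/2$ and $f_\lambda=L_\lambda^{-1}f_{\mathcal H}$. By (3) and (16), $L_\lambda\preceq2L_{M,\lambda}$ except with negligible probability. On that event the resolvent identity gives
$$\mathcal A\le\lambda^r+\sqrt{2\lambda}\,\|L_\lambda^{-1/2}(L-L_M)f_\lambda\|_\rho.$$
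The last norm has mean square at most $\langle f_\lambda,\Xi f_\lambda\rangle_\rho/M$, where
$$\Xi=\int\|L_\lambda^{-1/2}\psi_\omega\|_\rho^2\;\psi_\omega\otimes\psi_\omega\,d\pi.$$
We have $\Xi\preceq L/\lambda$ and $\|\Xi\|\le\lambda^{-\alpha}$. The Löwner–Heinz inequality then gives $\Xi\preceq\lambda^{-\alpha(2r-1)}(L/\lambda)^{2-2r}$. Since $\|L^{1-r}f_\lambda\|_\rho\le1$, the mean square is at most $\lambda^{2r-1}$ by (16). As $\mathcal A\le1$ always, the second claim follows.

By (2), given the features, $\Delta$ is the centered average of the vectors $(y_i-\langle\widetilde u,\phi_M(x_i)\rangle)\phi_M(x_i)$. Hence
$$\mathbb E\|C_{M,\lambda}^{-1/2}\Delta\|^2\le\frac2n\,\mathbb E\big[(1+\|\widetilde u\|^2)\operatorname{Tr}(C_MC_{M,\lambda}^{-1})\big].$$
The integrand never exceeds $2/\lambda^2$. By Lemma 5 and the first claim, the right side is $\lesssim\lambda^{-\alpha}/n\le\lambda^{2r}$. ∎

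### A.4 Proofs of Theorems

**Proof of Theorem 3.** Part 1 is Lemma 2. We prove part 2.

*Parameters.* Let $\lambda_0=\lambda_*\vee M^{-1/(1+\alpha(2r-1))}$ and $c_5=4c_3^2c_4$. Let $\lambda$ be the power of four in $[c_5\lambda_0,4c_5\lambda_0)$. The zero schedule has excess risk at most one, so we may assume that $\lambda$ is below a small constant. Condition (16) holds.

Let $k$ be the largest power of four not exceeding $(T/c_3)\wedge(\lambda T^2/c_3^2)$. Since $T^2\ge\lambda T^2\ge c_5$, we have $k\ge1$. By Lemma 6 the word (19) has length at most $T$, and we pad it with zero steps. By the definition of $\lambda_*$, both $bT$ and $b\lambda T^2$ are at least $c_5\lambda^{-2r-\alpha}$. Thus $bk\ge c_4\lambda^{-2r-\alpha}$, and all of Lemma 6 applies.

*First term of (6).* Write $g=g_{T+1}$. By (10) and Lemma 6, $|g(s)|\lesssim1/(s+\lambda)$ and $0\le p_\gamma(s)\le\lambda/(s+\lambda)$. We have
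$$\widehat v_{T+1}-\widetilde u=g(\widehat C)\Delta+\big(\lambda g(\widehat C)-p_\gamma(\widehat C)\big)\widetilde u.$$
So, on $\mathcal G$,
$$\|C_M^{1/2}(\widehat v_{T+1}-\widetilde u)\|\lesssim\|C_{M,\lambda}^{-1/2}\Delta\|+\lambda\|C_{M,\lambda}^{-1/2}\widetilde u\|\le\|C_{M,\lambda}^{-1/2}\Delta\|+\mathcal A.$$
The last step uses $\widetilde u=S_M^*L_{M,\lambda}^{-1}f_{\mathcal H}$ and $\|C_{M,\lambda}^{-1/2}S_M^*\|\le1$. By Lemma 7, the event $\mathcal G$ contributes $\lesssim\lambda^{2r}$. Its complement contributes a negligible amount, because $\mathbb E'\|\widehat v_{T+1}\|^2\lesssim\lambda^{-2}$.

*Second term of (6).* Lemmas 3 and 6 give
$$\mathbb E'\|\widehat C_\lambda^{1/2}e_{T+1}\|^2\lesssim e^{cZ}\lambda^{2r}\big(1+\mathbb E'\|\widehat u\|^2\big).$$
On $\mathcal G\cap\{Z=0\}$ we have $C_M\preceq2\widehat C_\lambda$. Since $\widehat u=\widetilde u+\widehat C_\lambda^{-1}\Delta$, on this event we also have
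$$\|\widehat u\|^2\le2\|\widetilde u\|^2+\tfrac4\lambda\|C_{M,\lambda}^{-1/2}\Delta\|^2.$$
The right side has expectation $\lesssim1$ by Lemma 7, so this event contributes $\lesssim\lambda^{2r}$.

On the complement we use $C_M\preceq\widehat C_\lambda/\lambda$ and $\mathbb E'\|\widehat u\|^2\le\lambda^{-2}$. We may assume $c\lambda^\alpha\le1$, so that $e^{cZ}\le e^Y$ whenever $Z>0$. The contribution is then $\lesssim\lambda^{-3}\big(\mathbb P(\mathcal G^c)+\mathbb Ee^Y\big)$, which is negligible.

The expected excess risk is therefore $\lesssim\lambda^{2r}\lesssim\lambda_0^{2r}$. ∎

**Proof of Theorem 2 and Corollary 2.** When $M\ge\lambda_*^{-1-\alpha(2r-1)}$, Theorem 3 bounds $\mathcal R$ above and below by multiples of $\lambda_*^{2r}$. The value of $M$ in the corollary satisfies this condition, because $\lambda_*\ge n^{-1/(2r+\alpha)}$. The optimal rate thus holds exactly when
$$bT\gtrsim n,\qquad bT^2\gtrsim n^2/b_*,\qquad T^2\gtrsim n/b_*,$$
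with constants that also depend on the constant in the rate. For $b\le n$ the third condition follows from the second. The first two say that $bT/n\gtrsim1\vee\sqrt{b/b_*}$. ∎

**Proof of Theorem 1 and Corollary 1.** Take $r=1/2$ and $\alpha=1$ in Theorem 3. Both terms in $M$ become $1/M$, which gives the theorem. The first part of the corollary is Corollary 2 with $b_*=\sqrt n$. The second follows by substituting $T=\lceil n/b\rceil$. ∎
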